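# On the Deterministic Matrix–Vector Complexity of the Nonsymmetric Quadratic Eigenvalue Complementarity Problem over a Product of Lorentz Cones

Claude

*Autonomous unpublished manuscript*

**Keywords:** Eigenvalue Problems, Complementarity Problems, Second-Order Cones, Oracle Complexity.

**Mathematics Subject Classification:** 65F15, 90C33, 90C60, 68Q17

## Abstract

We study how many matrix–vector products a deterministic algorithm needs in order to find one solution, with relative residual $\varepsilon$, of the Quadratic Eigenvalue Complementarity Problem over a product of $r$ Lorentz cones. The matrices have norm at most one and satisfy the existence condition of Brás, Fukushima, Iusem and Júdice. Only products with the matrices and their transposes are counted. For fixed $r$, we show that $O(\varepsilon^{-(r+7)})$ products suffice, with no symmetry assumption and whatever the dimensions of the cones. For fixed $r\ge2$, we show that $\varepsilon^{-(r-1)}$ products are necessary in the worst case, up to a polylogarithmic factor, even when the quadratic coefficient is the identity and the constant coefficient is negative definite. Hence the exponent of the problem is $r+O(1)$. For symmetric matrices with the same definiteness properties, $80\varepsilon^{-2}$ products suffice over every closed convex cone.

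## 1 Introduction

Let $A,B,C\in\mathbb R^{n\times n}$, and let $\mathcal K\neq\{0\}$ be a closed convex cone in $\mathbb R^n$ with dual cone $\mathcal K^*$. The *Conic Quadratic Eigenvalue Complementarity Problem* (CQEiCP), due to Seeger [17], asks for $\lambda\in\mathbb R$, $x\neq0$ and $w$ such that

$$w=\lambda^2Ax+\lambda Bx+Cx,\tag{1.1}$$

$$x\in\mathcal K,\qquad w\in\mathcal K^*,\qquad x^tw=0.\tag{1.2}$$

For pointed $\mathcal K$, Brás, Fukushima, Iusem and Júdice [2, Theorem 2.7] proved that solutions with $\lambda>0$ and with $\lambda<0$ exist whenever

$$x^tAx>0\quad\text{and}\quad Cx\notin\mathcal K^*\qquad\text{for all nonzero }x\in\mathcal K.\tag{H}$$

Condition (H) holds if $A$ and $-C$ are positive definite (PD), a term that we use without implying symmetry.

The problem is called SOCQEiCP when $\mathcal K$ is a product of $r$ Lorentz cones,

$$\mathcal K=\mathcal K_1\times\dots\times\mathcal K_r,\qquad \mathcal K_i=\{x^i=(x^i_0,\bar x^i)\in\mathbb R\times\mathbb R^{n_i-1}:\|\bar x^i\|\le x_0^i\}.\tag{1.3}$$

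In this case $\mathcal K^*=\mathcal K$. In [2], the symmetric SOCQEiCP with $A$ and $-C$ PD is solved by a projected gradient method, which uses the matrices only through their products with vectors. The performance reported there appears insensitive to $r$. The authors regard the symmetric problem as much easier than the nonsymmetric one, and they single out the latter for future research.

Two questions arise. Can the nonsymmetric SOCQEiCP be solved with a number of products that does not depend on $n$? If so, can the rate be independent of $r$? We prove that, for deterministic algorithms, the first answer is yes and the second is no.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $0<\varepsilon\le1$, and the data are scaled so that $\|A\|,\|B\|,\|C\|\le1$.

**Definition 1.1.**

i) A triplet $(\lambda,x,w)$ with $x\ne0$ is an *$\varepsilon$-solution* if it satisfies (1.2) and
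$$\|\lambda^2Ax+\lambda Bx+Cx-w\|\le\varepsilon(1+|\lambda|)^2\|x\|.\tag{1.4}$$

ii) A *query* at $v\in\mathbb R^n$ returns $Av,Bv,Cv,A^tv,B^tv,C^tv$. A *deterministic algorithm* knows $\mathcal K$ and $\varepsilon$. It chooses each query, and finally its output, as an arbitrary function of the earlier answers.

iii) $N_r(\varepsilon)$ is the least $Q$ such that some deterministic algorithm finds an $\varepsilon$-solution with at most $Q$ queries, for all $n_1,\dots,n_r$ in (1.3) and all $A,B,C$ satisfying (H).

An $\varepsilon$-solution solves exactly a problem whose matrices are within $2\varepsilon$ of $A,B,C$. The model is the usual one of information-based complexity [14]. Arithmetic is exact, and all operations other than queries, including projections, are free.

Our main result is that for every $r\ge2$ there are constants $c_r,C_r>0$ such that, for all small $\varepsilon$,

$$c_r\,\frac{\varepsilon^{-(r-1)}}{\log^{8r}(1/\varepsilon)}\ \le\ N_r(\varepsilon)\ \le\ C_r\,\varepsilon^{-(r+7)}.\tag{1.5}$$

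The upper bound also holds for $r=1$. The lower bound already holds for $A=I$, $B=0$ and $-C$ PD. It concerns the computation of any one solution, not of an extreme eigenvalue or of the whole spectrum.

Semismooth Newton and enumerative methods for nonsymmetric second-order cone eigenvalue problems are developed in [1], [5] and [9]. To our knowledge, no bound independent of $n$ is known for them. If the entries of the matrices are given, the algorithm of Grigoriev and Pasechnik [7] for sets defined over a quadratic map applies, and takes $n^{O(r)}$ arithmetic operations. The finiteness of $N_r(\varepsilon)$ does not follow from general fixed point principles, because a Lipschitz self-map of the ball of a Hilbert space need not have approximate fixed points [12].

The matrix–vector lower bounds that we know for related problems concern linear equations and convex–concave saddle point problems, and their exponents are small constants; see [14], [15] and [19]. Exponents that grow with the dimension are known for fixed points of general nonlinear maps [8], [3]. We transfer the latter bounds to a problem in which the unknown operator is linear and the cone is explicit.

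Several of our tools have antecedents. The upper bound combines a quantitative form of the finite-dimensional reduction and mod 2 degree for Fredholm maps [18] with a subspace expansion in the spirit of Golub and Kahan [6]. It also uses an averaging argument related to the convexity of the joint essential numerical range [11]. The lower bound uses a resisting oracle, as in [14], with a determinant estimate similar to those used in online row sampling [4].

Section 2 treats the symmetric problem, for comparison. The upper bound in (1.5) is proved in Section 3 and the lower bound in Section 4. Section 5 contains some conclusions. We write $P_X$ for the Euclidean projection onto a closed convex set $X$. The constants in $O(\cdot)$ depend only on $r$.

## 2 The symmetric CQEiCP

Define
$$M(\sigma)=\sigma^2A+\sigma(1-\sigma)B+(1-\sigma)^2C.$$
For $\sigma,\sigma'\in[0,1]$ we have
$$\|M(\sigma)\|\le1,\qquad\|M(\sigma)-M(\sigma')\|\le3|\sigma-\sigma'|.\tag{2.1}$$
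Suppose that $0\le\sigma<1$, that $x\neq0$ and $w$ satisfy (1.2), and that
$$\|M(\sigma)x-w\|\le\varepsilon\|x\|.\tag{2.2}$$
Then $(\lambda,x,(1+\lambda)^2w)$ is an $\varepsilon$-solution, with $\lambda=\sigma/(1-\sigma)$.

The next result is a simple adaptation of the projected power method, cf. [10] and [16].

**Proposition 2.1.** *Let $\mathcal K\ne\{0\}$ be any closed convex cone. Assume that $A,B,C$ are symmetric and that $x^tAx\ge0\ge x^tCx$ on $\mathcal K$. Then a deterministic algorithm finds an $\varepsilon$-solution with at most $80\varepsilon^{-2}$ queries.*

*Proof.* Fix $\sigma$ and put $M=M(\sigma)$ and $S=2I-M$, so that $I\preceq S\preceq3I$. For a unit vector $x\in\mathcal K$, let
$$y=P_{\mathcal K}(Sx),\qquad w=y-Sx,\qquad \rho=\|y\|.$$
Then $w\in\mathcal K^*$, $y^tw=0$ and $\rho\ge x^ty\ge x^tSx\ge1$. Put $x^+=y/\rho$ and $d=x^+-x$. We have
$$d^tSx\ge\rho(1-x^tx^+)\ge\|d\|^2/2.$$
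Therefore replacing $x$ by $x^+$ lowers $x^tMx$ by $2d^tSx+d^tSd\ge2\|d\|^2$.

Moreover, $Mx^+-w=(2-\rho)x^+-Sd$. Splitting this vector along $x^+$ and its orthogonal complement gives
$$\|Mx^+-w\|\le|(x^+)^tMx^+|+3\|d\|.\tag{2.3}$$

Let $J=\lceil6/\varepsilon\rceil$. For $\sigma=0,1/J,\dots,(J-1)/J$ in turn, iterate $x\mapsto x^+$ until $\|d\|\le\varepsilon/6$. Stop if the new iterate satisfies $x^tM(\sigma)x\ge-\varepsilon/2$, and otherwise pass to the next $\sigma$.

A change of $\sigma$ raises $x^tM(\sigma)x$ by at most $3/J\le\varepsilon/2$, so this value always lies in $[-1,0]$. The method stops at the last $\sigma$ at the latest, because $x^tAx\ge0$. At termination, (2.3) gives (2.2).

The total decrease of the value is at most $4$. Hence at most $72\varepsilon^{-2}$ iterations have $\|d\|>\varepsilon/6$, and there are at most $J$ others. Each iterate, including the initial one, costs one query. $\square$

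## 3 Solution of the nonsymmetric SOCQEiCP

From now on $\mathcal K$ is given by (1.3). Let $y_1,\dots,y_r$ be the unit vectors with $y_i^tx=x_0^i$. Put
$$a=y_1+\dots+y_r\in\operatorname{int}\mathcal K,\qquad\Delta=\{x\in\mathcal K:a^tx=1\}.$$
Every $x\in\Delta$ satisfies $r^{-1/2}\le\|x\|\le\sqrt2$. We identify $c\in\mathbb R^r$ with $\sum_ic_iy_i\in\mathbb R^n$.

We first recall two facts. For $b\in\mathbb R^r$ and $\rho\in\mathbb R^r_+$, let $c(b,\rho)$ be the minimizer of
$$\sum_i\left[(c_i-b_i)^2+\max\{0,\rho_i-c_i\}^2\right]$$
over the unit simplex.

**Lemma 3.1.** *Let $\hat x=P_\Delta(v)$. Then $(\hat x_0^i)_i=c\big((v_0^i)_i,(\|\bar v^i\|)_i\big)$. The remaining part of the $i$-th block of $\hat x$ is the nonnegative multiple of $\bar v^i$ of length $\min\{\|\bar v^i\|,\hat x^i_0\}$. The map $c$ is nonexpansive.*

*Proof.* The formulas are (4.7)–(4.8) in [2]. When applied to $r$ two-dimensional cones, they show that $c(b,\rho)$ consists of coordinates of a projection of $(b,\rho)$ onto a convex set. $\square$

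**Lemma 3.2.** *Let $\mathcal E$ be a smooth $k$-dimensional manifold without boundary. Let $H_\kappa:\mathcal E\to\mathbb R^k$, $0\le\kappa\le1$, be a continuous homotopy whose zero set in $\mathcal E\times[0,1]$ is compact. If $H_0$ is smooth and has exactly one zero, which is regular, then $H_1$ has a zero.*

*Proof.* This is the invariance of the mod 2 degree, cf. [13]. Suppose that $H_1$ has no zero. Choose a relatively compact open set $U$ such that $U\times[0,1]$ contains the zero set. Approximate $H$ uniformly on $\overline U\times[0,1]$ by a smooth homotopy with the same $H_0$. The preimage in $U\times[0,1]$ of a regular value close to $0$ is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. $\square$

We shall solve $x=P_\Delta(x-M(\sigma)x)$ approximately. By Lemma 3.1, this equation becomes linear once a few scalars are fixed. For $d\in\mathbb R^r$, let $\Lambda(d)$ be the matrix that sends each block $(x_0^i,\bar x^i)$ to $(0,d_i\bar x^i)$. For $\theta=(\sigma,d)\in\mathbb R^{r+1}$, put
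$$T(\theta)=I-\Lambda(d)\big(I-M(\sigma)\big).$$
Then $T(0)=I$. On the cube $\Theta=[0,1]^{r+1}$,
$$\|T(\theta)\|\le3,\qquad\|T(\theta)-T(\theta')\|\le5\|\theta-\theta'\|.\tag{3.1}$$

The difficulty is that $T(\theta)$ may be nearly singular in directions that the queries have not revealed. The algorithm below builds a finite-dimensional model of the equation on a set of parameters containing $0$. Along the boundary of this set, it finds many approximate null vectors of $T(\theta)$.

Let $p\ge144$ be a perfect square and let $\delta=1/(10\sqrt p)$. Let $G$ be the cubic grid in $\Theta$ with mesh $\delta/(20(r+1))$. Then $|G|=O(\delta^{-(r+1)})$, and every point of $\Theta$ is within $\delta/20$ of $G$. For $\vartheta\in G$, define the smooth weight
$$\phi^\vartheta(\theta)=\exp\Big(1-\sqrt{1+\|\theta-\vartheta\|^2/\delta^2}\Big).$$
It equals $1$ at $\vartheta$, and its logarithm is $(1/\delta)$-Lipschitz. Its exponential decay gives
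$$\sum_{\theta\in G}\phi^\vartheta(\theta)^2=O(1).\tag{3.2}$$

The algorithm maintains a subspace $V\subset\mathbb R^n$ spanned by queried vectors, unit vectors $y_1,\dots,y_m\in V$, and weights $\phi_1,\dots,\phi_m$. These define the linear maps
$$S(\theta):V\times\mathbb R^m\to\mathbb R^n,\qquad S(\theta)(z,\omega)=T(\theta)z-\sum_{l=1}^m\phi_l(\theta)\,\omega_l\,y_l,\tag{3.3}$$
which are known for all $\theta$ without further queries. Let $s_1(\theta)\le s_2(\theta)\le\cdots$ be the square roots of the eigenvalues of $S(\theta)^tS(\theta)$. We refer to them as the singular values of $S(\theta)$.

**Subspace Algorithm**

**Step 0.** Set $m=r$, $\phi_1=\dots=\phi_r\equiv1$ and $V=\operatorname{span}\{y_1,\dots,y_r\}$. Query $y_1,\dots,y_r$. Every $\vartheta\in G$ is unmarked and has an empty index set $L_\vartheta$.

**Step 1.** Choose an unmarked $\vartheta\in G$ and $j\in\{m,m+1\}$ with $\delta\le s_j(\vartheta)\le3\delta$. If there is no such pair, stop. If $|L_\vartheta|=p$, mark $\vartheta$ and repeat Step 1.

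**Step 2.** Take a unit right singular vector $\zeta$ for $s_j(\vartheta)$, and compute
$$y=S(\vartheta)\zeta/s_j(\vartheta),\qquad g=(I-P_V)T(\vartheta)^ty.$$

**Step 3.** Perform the applicable update and return to Step 1.

a) If $\|g\|\ge\delta$, query $g$ and add it to $V$.

b) If $\|g\|<\delta$, query $y$ and add it to $V$. Increase $m$ by one, set $y_m=y$ and $\phi_m=\phi^\vartheta$, and add $m$ to $L_\vartheta$.

Step 2 needs one query, at $\Lambda(d)y$, where $\vartheta=(\sigma,d)$.

**Proposition 3.3.** *The algorithm stops after $O(\delta^{-(r+7)})$ queries.*

*Proof.* There are at most $|G|$ markings and at most $p|G|$ updates of type (b). Consider
$$\mathcal P=\sum_{\theta\in G}\Big(\sum_{i=1}^{m}s_i(\theta)^2+\sum_{i=1}^{m+1}s_i(\theta)^2\Big)\ge0.$$
Initially $\mathcal P=O(|G|)$. By Ky Fan's principle, $\sum_{i\le j}s_i(\theta)^2$ is the minimum of $\sum_{i\le j}\|S(\theta)\zeta_i\|^2$ over orthonormal families $\zeta_1,\dots,\zeta_j$. In particular, enlarging $V$ increases none of these sums.

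In an update of type (b), we can append the new coordinate vector of $\mathbb R^m$ to each minimizing family. Its image under $S(\theta)$ has norm $\phi^\vartheta(\theta)$. By (3.2), $\mathcal P$ grows by at most $O(1)$.

In an update of type (a), put $v=g/\|g\|$, $s=s_j(\vartheta)$ and $\alpha=\delta^2/9$. Take a minimizing family of $j$ singular vectors that contains $\zeta$, and replace $\zeta$ by
$$\zeta'=\frac{\zeta-\alpha(v,0)}{\sqrt{1+\alpha^2}}.$$
The family remains orthonormal because $v$ is orthogonal to the old $V$. Since $y^tT(\vartheta)v=\|g\|$,
$$\|S(\vartheta)\zeta'\|^2\le\|sy-\alpha T(\vartheta)v\|^2\le s^2-2\alpha\delta^2+9\alpha^2=s^2-\delta^4/9.$$
Thus $\mathcal P$ falls by at least $\delta^4/9$.

It follows that the number of updates is $O(p|G|\delta^{-4})=O(\delta^{-(r+7)})$. Each costs two queries. $\square$

**Proposition 3.4.** *For each marked $\vartheta$, the answers determine a $p$-dimensional subspace $\mathcal N_\vartheta\subset V$ such that, in the Frobenius norm,*
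$$\|T(\vartheta)P_{\mathcal N_\vartheta}\|_F\le70\,\delta\sqrt p.$$

*Proof.* Write $T=T(\vartheta)$, and let $Y$ be the matrix with columns $y_l$, $l\in L_\vartheta$. When such a column $y$ was created, we had $\|S(\vartheta)^ty\|\le3\delta$ and $\|g\|<\delta$. By (3.3),
$$\|T^ty\|\le4\delta,\qquad\sum_l(y_l^ty)^2\le9\delta^2,$$
where $l$ runs over the earlier indices in $L_\vartheta$. Consequently,
$$\|Y^tT\|_F\le4\delta\sqrt p=\tfrac25,\qquad\|Y^tY-I\|\le\sqrt{18p\delta^2}<\tfrac12 .$$

At the time of marking, $s_m(\vartheta)\le3\delta$. So $S(\vartheta)$ has norm at most $3\delta$ on some $m$-dimensional subspace. Inside it, choose a $p$-dimensional subspace on which the $m-p$ coordinates $\omega_l$, $l\notin L_\vartheta$, vanish. Omitting these coordinates, its elements satisfy
$$Tz=Y\omega+e,\qquad\|e\|\le3\delta(\|z\|+\|\omega\|).$$
Multiplication by $Y^t$ gives
$$\|\omega\|\le2\|Y^tTz\|+4\|e\|\le\tfrac45\|z\|+12\delta(\|z\|+\|\omega\|).$$
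Since $\delta\le1/120$, we get $\|\omega\|\le\|z\|$. Hence the components $z$ form a $p$-dimensional subspace $\mathcal N_\vartheta$ of $V$. On this subspace,
$$\|Tz\|\le2\|\omega\|+\|e\|\le4\|Y^tTz\|+54\delta\|z\|.$$
Applying this inequality to an orthonormal basis gives the bound $(16+54)\delta\sqrt p$. $\square$

**Proposition 3.5.** *Let $\delta$ be smaller than a suitable constant depending only on $r$. When the algorithm stops, the answers determine $\sigma\in[0,1]$, $\gamma\in\mathbb R$ and $x\in V$ such that*
$$\|x-P_\Delta(x-M(\sigma)x)\|=O(\delta),\qquad x^tM(\sigma)x=\gamma+O(\delta),\qquad\sigma=P_{[0,1]}(\sigma-\gamma).\tag{3.4}$$

*Proof.* We divide the argument into four parts.

(1) *A manifold.* Consider the open set
$$\Omega=\{\theta\in\mathbb R^{r+1}:s_m(\theta)<2\delta<s_{m+1}(\theta)\}.$$
Since $T(0)=I$ and all $y_l$ lie in $V$, the map $S(0)$ has range $V$, and $S(0)S(0)^t\succeq I$ on $V$. Its kernel is the $m$-dimensional graph $z=\sum_l\phi_l(0)\omega_ly_l$. Hence $s_m(0)=0$ and $s_{m+1}(0)\ge1$, so $0\in\Omega$.

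For $\theta\in\Omega$, let $E(\theta)$ be the span of the first $m$ right singular vectors of $S(\theta)$. The gap between $s_m$ and $s_{m+1}$ makes $E(\theta)$ depend smoothly on $\theta$. Thus
$$\mathcal E=\{(\theta,z,\omega):\theta\in\Omega,\ (z,\omega)\in E(\theta)\}$$
is a smooth manifold of dimension $r+1+m$.

Let $\theta\in\Theta\cap\partial\Omega$. Then $s_j(\theta)=2\delta$ for some $j\in\{m,m+1\}$. Take $\vartheta\in G$ within $\delta/20$ of $\theta$. In passing from $\theta$ to $\vartheta$, the matrix $T$ changes by at most $\delta/4$, and each weight changes by a factor between $e^{-1/20}$ and $e^{1/20}$. Therefore
$$\delta\le\tfrac74e^{-1/20}\delta\le s_j(\vartheta)\le\tfrac94e^{1/20}\delta\le3\delta.$$
Since the algorithm has stopped, $\vartheta$ is marked.

(2) *A barrier at the boundary.* For marked $\vartheta$, let $h_\vartheta(\theta)=\max\{0,\,2-20\|\theta-\vartheta\|/\delta\}$. With sums over the marked points, define
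$$\Sigma(\theta)=\frac4p\cdot\frac{\sum_\vartheta h_\vartheta(\theta)P_{\mathcal N_\vartheta}}{\max\{1,\sum_\vartheta h_\vartheta(\theta)\}}.$$
This matrix is positive semidefinite, continuous in $\theta$, and has range in $V$. By part (1),
$$\|\Sigma\|\le4/p=O(\delta^2),\qquad\operatorname{tr}\Sigma\le4,\qquad\operatorname{tr}\Sigma=4\ \text{ on }\Theta\cap\partial\Omega.\tag{3.5}$$

Let $u$ be a centered Gaussian vector with covariance $\Sigma(\theta)$. It serves only to prove existence, and the algorithm does not sample it. If $h_\vartheta(\theta)>0$, then $\|\theta-\vartheta\|<\delta/10$. So (3.1) and Proposition 3.4 yield
$$\mathbb E\|T(\theta)u\|^2=O(\delta^2)\qquad(\theta\in\Theta).\tag{3.6}$$

(3) *A homotopy.* Given $(\theta,z,\omega)\in\mathcal E$ with $\theta=(\sigma,d)$, put $x=z+u$ and $v=x-M(\sigma)x$. Define
$$b_i=\mathbb E\,v_0^i,\qquad\rho_i=(\mathbb E\|\bar v^i\|^2)^{1/2},\qquad\gamma=\mathbb E\,x^tM(\sigma)x,\qquad c=c(b,\rho),$$
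$$\hat\sigma=P_{[0,1]}(\sigma-\gamma),\qquad\hat d_i=\min\{1,\ c_i/(\rho_i+\delta)\}.$$
These are continuous functions on $\mathcal E$. Consider
$$H_\kappa(\theta,z,\omega)=\big(\theta-\kappa(\hat\sigma,\hat d),\ \ \omega-\kappa(c,0)\big)\in\mathbb R^{r+1}\times\mathbb R^m.$$
Since $E(0)$ is a graph over $\omega$, the map $H_0=(\theta,\omega)$ has only the zero $(0,0,0)$, and it is a local diffeomorphism there.

At a zero of $H_\kappa$, we have $\theta\in\Theta$, $d_i\rho_i\le c_i$ and
$$\|T(\theta)z-\kappa c\|=\|S(\theta)(z,\omega)\|\le2\delta(\|z\|+1).$$
By the definition of $T$,
$$x=\kappa c+\Lambda(d)v+\big(T(\theta)z-\kappa c\big)+T(\theta)u.\tag{3.7}$$
The first two terms are orthogonal, so
$$\mathbb E\|\kappa c+\Lambda(d)v\|^2=\kappa^2\|c\|^2+\sum_id_i^2\rho_i^2\le2.$$
Taking mean square norms in (3.7) gives
$$\big(\|z\|^2+\operatorname{tr}\Sigma(\theta)\big)^{1/2}\le\sqrt2+2\delta\|z\|+O(\delta).$$
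For small $\delta$, this implies $\|z\|^2+\operatorname{tr}\Sigma(\theta)\le9/4$.

By (3.5), the set $\{\theta\in\Theta\cap\overline\Omega:\operatorname{tr}\Sigma(\theta)\le9/4\}$ is a compact subset of $\Omega$. Since also $\|z\|\le3/2$ and $\|\omega\|\le1$, the zero set of the homotopy is compact. By Lemma 3.2, $H_1$ has a zero. Fix one.

(4) *Choice of $x$.* We claim that each of the quantities
$$\|x-c-\Lambda(d)v\|,\qquad v_0^i-b_i,\qquad\|\bar v^i\|-\rho_i,\qquad x^tM(\sigma)x-\gamma\tag{3.8}$$
has mean square $O(\delta^2)$.

For the first, use (3.6) and (3.7). The second has mean zero and variance at most $4\|\Sigma\|$. For the third, put $X=\|\bar v^i\|$. The Gaussian Poincaré inequality gives $\operatorname{Var}X\le4\|\Sigma\|$, and
$$\mathbb E(X-\rho_i)^2=2\rho_i(\rho_i-\mathbb EX)\le2\operatorname{Var}X.$$
The fourth has mean zero and variance at most $\|\Sigma\|(4\|z\|^2+2\operatorname{tr}\Sigma)$. The claim now follows from (3.5).

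Choose a value $x\in V$ for which the sum of the squares of the quantities (3.8) is at most its mean. Then all of them are $O(\delta)$.

By Lemma 3.1, the $i$-th block of $P_\Delta(v)$ has first coordinate $c_i+O(\delta)$. Its remaining part is a nonnegative multiple of $\bar v^i$ of length $\min\{\rho_i,c_i\}+O(\delta)$. The vector $d_i\bar v^i$ has the same description, because $d_i(\rho_i+\delta)=\min\{\rho_i+\delta,c_i\}$. Hence
$$P_\Delta(v)=c+\Lambda(d)v+O(\delta)=x+O(\delta).$$
This proves (3.4). Every object used in the proof is determined by the answers already received. $\square$

**Theorem 3.6.** *For every fixed $r\ge1$, there is a deterministic algorithm which, for all $n_1,\dots,n_r$ and all $A,B,C$ of norm at most one satisfying (H), finds an $\varepsilon$-solution with $\lambda>0$ after $O(\varepsilon^{-(r+7)})$ queries.*

*Proof.* Take $\sigma,\gamma,x$ from Proposition 3.5, and put
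$$v=x-M(\sigma)x,\qquad\hat x=P_\Delta(v),\qquad\beta=\hat x^t(\hat x-v),\qquad w=\hat x-v-\beta a.$$
No query is needed, since $x\in V$. The optimality condition for the projection gives $w^tx'\ge0$ for all $x'\in\Delta$. Thus $w\in\mathcal K^*$, and clearly $\hat x^tw=0$. By (3.4),
$$M(\sigma)\hat x=w+\beta a+O(\delta),\qquad\beta=\gamma+O(\delta).\tag{3.9}$$

We show that $\beta=O(\delta)$. This is clear if $\gamma=0$.

If $\gamma<0$, then $\sigma=1$. In this case $\gamma=\hat x^tA\hat x+O(\delta)\ge-O(\delta)$ by (H).

If $\gamma>0$, then $\sigma=0$ and $C\hat x=w+\beta a+O(\delta)$. Since $a\in\operatorname{int}\mathcal K$ and $C\hat x\notin\mathcal K$, we must have $\beta\le O(\delta)$. Together with (3.9), this proves the claim in all cases.

Let $\sigma'$ be the point of $[\delta,1-\delta]$ nearest to $\sigma$. By (2.1) and $\|\hat x\|\ge r^{-1/2}$,
$$\|M(\sigma')\hat x-w\|=O(\delta)\|\hat x\|.$$
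So (2.2) holds for a suitable $\delta$ of order $\varepsilon$. Proposition 3.3 bounds the number of queries. $\square$

**Remark 3.7.** Replacing $B$ by $-B$ yields an $\varepsilon$-solution with $\lambda<0$. The final search for a zero of $H_1$ takes place in a dimension bounded independently of $n$. It uses no queries, and we do not claim that it is computationally cheap.

## 4 A lower bound for the nonsymmetric SOCQEiCP

We use the following consequence of the lower bound of Chen and Deng [3]. The exponent $r-2$ had been obtained earlier by Hirsch, Papadimitriou and Vavasis [8].

**Theorem 4.1.** *For every $r\ge2$ there are constants $L_0,c_0>0$ with the following property. Let $b$ be sufficiently large. Suppose that a deterministic algorithm, using evaluations of $f$, finds a point $y$ with $\|f(y)-y\|_\infty\le1/b$ for every $L_0$-Lipschitz self-map $f$ of a unit cube in $\mathbb R^r$. Then it makes at least $c_0b^{r-1}$ evaluations for some such $f$.*

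*Proof.* See [3]. $\square$

We would like to store the values of $f$ in diagonal matrices. However, a single product with a dense vector would reveal all of them. The next lemma shows that an adversary can prevent this by slightly changing each column. Here $e_k$ denotes the $k$-th coordinate vector.

**Lemma 4.2.** *Let $D_1,\dots,D_r$ be real diagonal $N\times N$ matrices of norm at most one, and let $0<\eta\le1/2$. There is a deterministic procedure that answers adaptively chosen vectors $v_1,\dots,v_q\in\mathbb C^N$, one at a time, with the following properties.*

*i) It reads the diagonals at no more than $q\eta^{-2}\log(2/\eta^2)$ positions.*

*ii) At the end, there are Hermitian matrices $F_1,\dots,F_r$ such that the answer to each $v_j$ was $(F_1v_j,\dots,F_rv_j)$, and*
$$\|F_i\|\le2,\qquad\|(F_i-D_i)e_k\|\le5\eta\quad\text{for all }i,k.$$

*Proof.* By linearity and Gram–Schmidt orthogonalization, we may assume that the $v_j$ are orthonormal, decreasing $q$ if necessary. Enlarge $\mathbb C^N$ by new orthonormal vectors $e_1',\dots,e_q'$, and put
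$$Jx=x+\eta\sum_j(v_j^*x)e_j',\qquad\hat v_j=Jv_j=v_j+\eta e_j'.$$

We build subspaces $\{0\}=W_0\subset W_1\subset\cdots$ of the enlarged space. On receiving $v_j$, start from $W=W_{j-1}+\operatorname{span}\{\hat v_j\}$. While some unread position $k$ has $\|P_We_k\|>\eta$, read that position and add $e_k$ to $W$. Let $W_j$ be the resulting space, and let $I_j$ be the set of positions read at this stage.

Finally, let $I_{q+1}$ be the set of positions never read, and let $W_{q+1}$ be the whole enlarged space. Then
$$e_k\in W_j,\qquad\|P_{W_{j-1}}e_k\|\le\eta\qquad(k\in I_j,\ 1\le j\le q+1).\tag{4.1}$$

Suppose that $h$ positions are read. The Gram determinant of all inserted vectors is the product of their squared distances to the spans of their predecessors, in any order. In the order of insertion, this product is at most $(1+\eta^2)^q(1-\eta^2)^h$. If the vectors $e_k$ are listed first, it is at least $\eta^{2q}$. Comparing the two bounds proves (i).

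For (ii), fix $D=D_i=\operatorname{diag}(d_k)$. Put $\Pi_j=I-P_{W_{j-1}}$ and
$$\hat F=\sum_{j=1}^{q+1}\Pi_j\Big(\sum_{k\in I_j}d_ke_ke_k^*\Big)\Pi_j,\qquad F=J^*\hat FJ.$$
The $j$-th summand is Hermitian, has norm at most one, and has range in $W_j\cap W_{j-1}^\perp$. These spaces are mutually orthogonal. Hence $\|\hat F\|\le1$ and $\|F\|\le1+\eta^2\le2$.

The summands after the $j$-th annihilate $\hat v_j$. So $\hat F\hat v_j$ is known at stage $j$ and lies in $W_j$. The restriction of $J^*$ to $W_j$ depends only on $v_1,\dots,v_j$. Therefore the procedure can answer $Fv_j=J^*\hat F\hat v_j$ at stage $j$.

Let $k\in I_j$. Only the $j$-th summand acts on $\Pi_je_k$, and $\|\Pi_je_k-e_k\|\le\eta$ by (4.1). Three uses of this estimate give $\|\hat Fe_k-d_ke_k\|\le3\eta$. Since $\|Je_k-e_k\|\le\eta$ and $J^*e_k=e_k$, we obtain
$$\|Fe_k-d_ke_k\|\le4\eta\|J\|\le5\eta.\qquad\square$$

Next we construct the instances. Fix $r\ge2$, let $\varepsilon$ be small, and put
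$$L=\Big\lfloor\frac1{\varepsilon\log(1/\varepsilon)}\Big\rfloor,\qquad\ell=\log L,\qquad\mathcal I=\{-L,\dots,L\},\qquad t_k=2r+\frac kL\quad(k\in\mathcal I).$$
Note that $L\varepsilon=O(1/\ell)$. Let $\mathbf 1$ denote a vector of ones. For real $s$, define
$$Z=\operatorname{diag}\big(t_k+\mathrm i\,\ell/L\big)_{k\in\mathcal I},\qquad h=\frac{\sqrt{\ell/\pi}}L,\qquad\chi(s)=h\,(sI-Z)^{-1}\mathbf 1\in\mathbb C^{\mathcal I}.$$
The vector $\chi(s)$ is concentrated on the nodes $t_k$ close to $s$.

**Lemma 4.3.** *For large $L$, we have $\|\chi(s)\|\le2$ for all real $s$. If $|s-2r|\le1/2$, then*
$$\|\chi(s)\|^2=1+O(\ell/L),\qquad\sum_k|\chi_k(s)|^2\,|t_k-s|=O(\ell^2/L),\qquad\sum_k|\chi_k(s)|=O(\ell^{3/2}).$$

*Proof.* With $y=L(s-2r)$,
$$|\chi_k(s)|^2=\frac{\ell/\pi}{(y-k)^2+\ell^2}.$$
By Poisson summation, the sum of the right-hand side over all $k\in\mathbb Z$ is
$$\sum_{j\in\mathbb Z}e^{-2\pi|j|\ell}e^{2\pi\mathrm ijy}=1+O(L^{-6}).$$
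For $|y|\le L/2$, the terms with $|k|>L$ contribute $O(\ell/L)$. The last two estimates follow from
$$\sum_{k\in\mathcal I}\big((y-k)^2+\ell^2\big)^{-1/2}=O(\ell).\qquad\square$$

Identify $\mathbb C$ with $\mathbb R^2$, and take blocks of the form
$$x^i=(x_0^i,\bar x^i),\qquad\bar x^i=(u_i,\xi_i,o_i)\in\mathbb R\times\mathbb C^{\mathcal I^i}\times\mathbb C^{\mathcal I^r}.$$
Thus $n=O(L^r)$. Let $0<\tau\le1$, and let $F_1,\dots,F_r$ be Hermitian matrices on $\mathbb C^{\mathcal I^r}$ of norm at most $5$. With $\xi_0=\tau\,a^tx$, define a real matrix $R$ by
$$(Rx)^i=\big(a^tx,\ \ 2a^tx,\ \ (I\otimes Z)\xi_i+h\,\xi_{i-1}\otimes\mathbf 1,\ \ F_i\xi_r\big).\tag{4.2}$$
We have $\|R\|\le R_0$ for a constant $R_0$ depending only on $r$. Our instance is
$$A=I,\qquad B=0,\qquad C=-\frac{2R_0I+R}{3R_0}.\tag{4.3}$$
Here $\|C\|\le1$ and $-x^tCx\ge\|x\|^2/3$, so (H) holds.

Let $\mathcal Q=[2r-1,2r+1]^r$, and for $s\in\mathbb R^r$ let $\psi(s)=\chi(s_1)\otimes\dots\otimes\chi(s_r)$.

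**Proposition 4.4.** *There are $\tau\in(0,1]$ and a Lipschitz map $\Phi:\mathcal Q\to\mathbb R^r$, both depending only on $r$, with the following property for small $\varepsilon$. From any $\varepsilon$-solution of (4.3), one can compute, without knowing the $F_i$, a point $s\in[2r-\frac12,2r+\frac12]^r$ such that*
$$\Phi_i(s)=\|F_i\psi(s)\|^2+O(1/\ell),\qquad i=1,\dots,r.\tag{4.4}$$

*Proof.* Until $\tau$ is fixed, all constants are independent of $\tau$. Scale the $\varepsilon$-solution so that $x\in\Delta$. Taking the inner product of the residual with $x$ gives $\lambda^2-1\le\varepsilon(1+|\lambda|)^2$, and so $|\lambda|\le2$. Put $\nu=3R_0\lambda^2-2R_0$, and replace $w$ by $3R_0w$. Then $\nu=O(1)$ and
$$\nu x-Rx=w+O(\varepsilon).\tag{4.5}$$

The first row of the $i$-th block reads $\nu x_0^i=1+w_0^i+O(\varepsilon)$. Hence $x_0^i>0$ and $\nu>0$. Define
$$\mu_i=w_0^i/x_0^i\ge0,\qquad s_i=\nu+\mu_i.$$
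Each block satisfies $(x^i)^tw^i=0$. By the equality case of the Cauchy–Schwarz inequality, $w^i=\mu_i(x_0^i,-\bar x^i)$, and $\|\bar x^i\|=x_0^i$ if $\mu_i>0$. Thus (4.5) gives
$$(\nu-\mu_i)x_0^i=1+O(\varepsilon),\qquad s_iu_i=2+O(\varepsilon),\qquad s_io_i=F_i\xi_r+O(\varepsilon),\tag{4.6}$$
$$\big(I\otimes(s_iI-Z)\big)\xi_i=h\,\xi_{i-1}\otimes\mathbf 1+O(\varepsilon).$$
In particular, $0<s_i<2\nu=O(1)$. Since $\|(s_iI-Z)^{-1}\|\le L$ and $\|\chi(s_i)\|\le2$, induction on $i$ yields
$$\xi_i=\tau\,\chi(s_1)\otimes\dots\otimes\chi(s_i)+O(1/\ell).\tag{4.7}$$
Put $q_i=s_i^2\|\bar x^i\|^2$. By (4.6) and (4.7),
$$q_i=4+s_i^2\|\xi_i\|^2+\|F_i\xi_r\|^2+O(\varepsilon)=4+O(\tau^2+1/\ell).\tag{4.8}$$

If $\mu_i=0$, then $\sqrt{q_i}\le\nu x_0^i=1+O(\varepsilon)$. This is impossible, because $q_i\ge4-O(\varepsilon)$. So $\mu_i>0$ and $(\nu+\mu_i)x_0^i=\sqrt{q_i}$. Together with (4.6) and $\sum_ix_0^i=1$, this gives
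$$2\nu x_0^i=\sqrt{q_i}+1+O(\varepsilon),\qquad2\nu=\sum_j(\sqrt{q_j}+1)+O(\varepsilon).$$
Therefore
$$s=\Psi(q)+O(\varepsilon),\qquad\text{where}\quad\Psi_i(q)=\frac{\sqrt{q_i}}{\sqrt{q_i}+1}\sum_j(\sqrt{q_j}+1).\tag{4.9}$$

We have $\Psi(4\cdot\mathbf 1)=2r\cdot\mathbf 1$. The Jacobian of $\Psi$ at $4\cdot\mathbf 1$ is $\frac r{12}I+\frac16\mathbf 1\mathbf 1^t$, which is nonsingular. Choose a closed cube $U$ centered at $4\cdot\mathbf 1$ on which $\Psi$ is bi-Lipschitz and takes values in $[2r-\frac14,2r+\frac14]^r$. Extend the inverse of $\Psi|_U$ to a Lipschitz map $\Psi^-$ on $\mathbb R^r$.

Now fix $\tau$ so small that (4.8) forces $q\in U$ for all small $\varepsilon$. By (4.9), $s$ lies in the stated cube and $\Psi^-(s)=q+O(\varepsilon)$. Lemma 4.3 and (4.7) turn (4.8) into
$$q_i=4+\tau^2\big(s_i^2+\|F_i\psi(s)\|^2\big)+O(1/\ell).$$
Thus (4.4) holds with $\Phi_i(s)=\tau^{-2}(\Psi_i^-(s)-4)-s_i^2$. $\square$

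**Theorem 4.5.** *For every $r\ge2$ there is $c_r>0$ such that the following holds for all small $\varepsilon$. There is a product of $r$ Lorentz cones, of total dimension $O(\varepsilon^{-r})$, on which every deterministic algorithm needs at least*
$$c_r\,\varepsilon^{-(r-1)}\log^{-8r}(1/\varepsilon)$$
*queries in the worst case to find an $\varepsilon$-solution. This holds even if $A=I$, $B=0$, $\|C\|\le1$ and $-x^tCx\ge\|x\|^2/3$ for all $x$.*

*Proof.* Suppose that an algorithm solves all the instances (4.3) with at most $Q$ queries. Let $f$ be an $L_0$-Lipschitz self-map of $[2,3]^r$, and put $b=L/\ell^3$. We use the algorithm to find a $1/b$-approximate fixed point of $f$.

(1) *Amplification.* Let $P$ be the projection onto $[2,3]^r$, and let $X=[0,5]^r$. Define
$$\tilde f(y)=P_X\big(y+b\,(f(Py)-y)\big),\qquad y\in X.$$
This map is $O(b)$-Lipschitz. We claim that
$$\|\tilde f(y)-y\|_\infty\le1\quad\Longrightarrow\quad\|f(Py)-Py\|_\infty\le1/b.\tag{4.10}$$

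Indeed, suppose that the $i$-th coordinate of the argument of $P_X$ exceeds $5$. Then $\tilde f_i(y)=5$, so $y_i\ge4>f_i(Py)$. That coordinate is therefore smaller than $y_i\le5$, a contradiction. In the same way, it cannot be negative. Hence $b\|f(Py)-y\|_\infty\le1$. Since $P$ is nonexpansive in each coordinate and fixes $f(Py)$, (4.10) follows.

(2) *Simulation.* On $\mathcal Q$, define the $O(b)$-Lipschitz map $g(s)=\tilde f(P_X\Phi(s))$. For $k\in\mathcal I^r$, put $t_k=(t_{k_1},\dots,t_{k_r})$, and let
$$D_i=\operatorname{diag}\big(\sqrt{g_i(t_k)}\big)_{k\in\mathcal I^r}.$$
Reading one position of all these diagonals costs one evaluation of $f$.

By (4.2), one query to the instance (4.3) can be answered from the products of the Hermitian matrices $F_i$ with $r+1$ vectors. These are the components $\xi_r,o_1,\dots,o_r$ of the query. Run the algorithm for at most $Q$ queries. Supply these products by Lemma 4.2, applied to the matrices $D_i/\sqrt5$ with $\eta=\ell^{-2r}$, and rescale the answers by $\sqrt5$. This uses $O(Q\ell^{4r+1})$ evaluations of $f$.

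All the answers agree with a single instance (4.3), for which
$$\|F_i\|\le2\sqrt5<5,\qquad\|(F_i-D_i)e_k\|=O(\ell^{-2r}).$$
The algorithm is deterministic, so the simulated run is its run on this instance. It therefore returns an $\varepsilon$-solution. Let $s$ be the point given by Proposition 4.4.

(3) *Recovery of a fixed point.* By Lemma 4.3,
$$\|(F_i-D_i)\psi(s)\|\le O(\ell^{-2r})\sum_k|\psi_k(s)|=O(\ell^{-r/2})=O(1/\ell),$$
$$\|D_i\psi(s)\|^2=\sum_kg_i(t_k)|\psi_k(s)|^2=g_i(s)+O(b\ell^2/L)=g_i(s)+O(1/\ell).$$
Thus (4.4) becomes $\Phi(s)=g(s)+O(1/\ell)$.

Put $y=P_X\Phi(s)$. Since $g(s)=\tilde f(y)\in X$, we get $\|\tilde f(y)-y\|_\infty=O(1/\ell)$. This is at most one for small $\varepsilon$. By (4.10), $Py$ is a $1/b$-approximate fixed point of $f$.

Theorem 4.1 now gives $c_0(L/\ell^3)^{r-1}\le O(Q\ell^{4r+1})$. The stated bound follows from the definition of $L$. $\square$

Theorems 3.6 and 4.5 prove (1.5). We close the section by comparing the symmetric and nonsymmetric problems.

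**Corollary 4.6.** *Consider deterministic algorithms for SOCQEiCP with $A$ and $-C$ PD and all matrices of norm at most one.*

*i) For every fixed $r\ge4$, the ratio between the optimal worst-case numbers of queries for the nonsymmetric and the symmetric problems tends to infinity as $\varepsilon\to0$.*

*ii) No algorithm for the nonsymmetric problem has a query bound of the form $\varphi(r)\,\varepsilon^{-k}$, with $\varphi$ an arbitrary function and $k$ independent of $r$.*

*Proof.* Item (i) follows from Proposition 2.1 and Theorem 4.5. For item (ii), apply Theorem 4.5 with $r>k+1$. $\square$

## 5 Conclusions

Under the existence condition (H), an $\varepsilon$-solution of the nonsymmetric SOCQEiCP can be found with a number of matrix–vector products that does not depend on the dimensions of the cones. For deterministic algorithms and fixed $r\ge2$, the optimal exponent of $1/\varepsilon$ lies between $r-1$ and $r+7$. In the symmetric case with $A$ and $-C$ PD, it is at most $2$ for every $r$. Thus the insensitivity to the number of cones observed in [2] has a theoretical counterpart for symmetric matrices, and it cannot hold in the worst case without symmetry.

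Three questions remain open. The first is the additive constant in the exponent. The second is whether randomization helps, since the adversary of Lemma 4.2 adapts the matrix to the queries. The third is whether the Subspace Algorithm can be made into a practical solver.
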